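# Worst-Case Optimality of the Logarithm among Data-Independent Barrier Penalties for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's homotopy algorithm follows the minimizers of a logarithmically penalized linear program in $m$ variables and spends $O(m^{1/2})$ steps per digit of accuracy. We ask whether another penalty, also chosen without looking at the data, can do better. We admit every strictly convex differentiable penalty that is steep at the boundary of the orthant and decreasing near the origin. It need not be separable or self-concordant.

For large $m$ and $C\le\log(1/\delta)\le 2^{\sqrt m/C}$, with $C$ an absolute constant, we construct one linear program that is hard for each such penalty after a permutation and rescaling of its variables. Tracking the path componentwise within a fixed factor, down to relative error $\delta$, takes $\Omega(m^{1/2}\log(1/\delta))$ line segments. For $\delta\le 1/m$ the logarithm attains this order. For continuous vanishing families of such penalties we prove the same bound up to a factor $\log(m\log(1/\delta))$.

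Finally, we consider decreasing $C^2$ penalties with positive definite Hessian and duality gap $O(\varepsilon)$. Among these, the smallest reduction ratio for which a full Newton step from the path is always feasible is exactly $(1+m^{1/2})/(3+m^{1/2})$, and the logarithm attains it.

KEY WORDS: linear program, homotopy, convex penalty functions, central path, lower bounds

## 1. Introduction

We study the linear program

$$\text{Minimize } \langle c,x\rangle\quad\text{subject to } Ax=b,\ x\ge 0, \tag{P}$$

with $x\in\Re^m$ and $m\ge2$. The set $X=\{x\mid Ax=b,\ x>0\}$ is assumed nonempty and, except in §6, bounded. Vector inequalities are componentwise, $e$ is the vector of ones, $D_x$ is the diagonal matrix with diagonal $x$, and logarithms are natural. The *relative error* of a feasible point is its excess cost over the optimum, divided by the range of the cost on the feasible set.

Given a penalty $F:(0,\infty)^m\to\Re$ and $\varepsilon>0$, let $x(\varepsilon)$ solve

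$$\text{Minimize } \langle c,x\rangle+\varepsilon F(x)\quad\text{subject to } Ax=b. \tag{P$_\varepsilon$}$$

The penalty is fixed before $A,b,c$ are revealed. In §2–§4 we require only the following.

**Assumption B:**

(a) $F$ is strictly convex and differentiable, and $\|\nabla F(x)\|\to\infty$ as $x$ tends to any boundary point of the orthant.

(b) For some $\theta>0$, $\nabla F(x)<0$ on $(0,\theta]^m$.

Examples are weighted logarithms, inverse powers, the entropy $\sum_jx_j\log x_j$, and the nonseparable function $1/\prod_jx_j$.

Tseng [1] takes $F(x)=-\sum_j\log x_j$ and multiplies $\varepsilon$ by $\alpha=1-1/(2+4m^{1/2})$ after each Newton step. He ends by asking for a general class of convex homotopies that can be followed quickly, and self-concordance [2] later supplied one. Our question is whether any convex penalty, in that class or outside it, is *quicker than the logarithm*.

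To allow adaptive steps, we count line segments. Let $I_\delta$ be the set of $\varepsilon$ such that $x(\varepsilon')$ has relative error above $\delta$ for some $\varepsilon'\le\varepsilon$. For $K\ge1$, let $N(\delta,K)$ be the least number of intervals into which $I_\delta$ can be partitioned so that each interval has a straight line with the following property: for each $\varepsilon$ in the interval, the line contains an $\hat x\in X$ with

$$x(\varepsilon)/K\le \hat x\le Kx(\varepsilon). \tag{1.1}$$

A method whose polygonal trajectory tracks the path in the sense of (1.1) takes at least $N(\delta,K)$ steps, however it computes them.

The closest earlier results are the following.

- Every self-concordant barrier on the orthant has parameter at least $m$ [2]. This limits the standard analysis, but not the progress of adaptive steps.
- For the logarithm, Todd and Ye [3] proved an $\Omega(m^{1/3})$ bound for long-step methods. Redundant Klee–Minty cubes [4] led Mut and Terlaky [5] to $m^{1/2-o(1)}$ predictor-corrector steps for a constant reduction of $\varepsilon$.
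- Exponentially many segments can be needed at very high accuracy, for the logarithm [6] and for every self-concordant barrier [7]. These results do not determine the number of segments per digit.

To our knowledge, no bound on this rate was known for general convex penalties. We borrow the counting of segments from [6], the repeated constraint from [4], the polygonal obstacle from [3], [8], and the reflection construction from [9], [10]. The new ingredient is a random relabeling that keeps $F$ from recognizing the few constraints that matter.

The relabeling is described in §2 and the hard problem in §3. In §4 we prove the lower bound and the matching upper bound. Penalties whose shape varies with $\varepsilon$ are treated in §5, the best ratio $\alpha$ is found in §6, and §7 discusses the scope of the results.

## 2. Technical Preliminaries

We describe a problem by an affine objective $f$ and a polytope $Y=\{y\mid g_l(y)\ge0,\ l=1,\dots,m\}$ in some affine space. The *slacks* $g_l$ are affine, and they are all positive at some point. For a permutation $\pi$ and a positive vector $\lambda$, the substitution

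$$x_{\pi(l)}=\lambda_{\pi(l)}\,g_l(y),\qquad l=1,\dots,m, \tag{2.1}$$

is one-to-one and produces an instance of (P). We call this instance a *copy* of the problem.

The closure of $F$ attains its minimum over a copy of $Y$. By Assumption B (a), the minimizer is positive and unique (cf. [11], Theorems 26.1 and 27.4). We call it the *center*. The same reasoning shows that $x(\varepsilon)$ exists, and that each slice $Y\cap\{f=z\}$ with $\min f<z<\max f$ has a center. By uniqueness and lower semicontinuity, this center is continuous in $z$.

Let $x^\infty$ be the center of $Y$, and let $x$ be the center of a slice with a smaller objective value. Then $\nabla F(x)+\mu c$ lies in the range of $A^T$ for some $\mu$. Since $\langle\nabla F(x),x^\infty-x\rangle<0$, we have $\mu>0$, so $x=x(1/\mu)$. Thus *the centers of the slices below $x^\infty$ lie on the path*. We also recall that $\langle c,x(\varepsilon)\rangle$ is nondecreasing in $\varepsilon$.

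At a point $\bar x\in(0,\theta]^m$ with slacks $\bar g_l$, define the *weights*

$$\omega_l=-\bar x_{\pi(l)}\,\frac{\partial F}{\partial x_{\pi(l)}}(\bar x)>0 .$$

If $x$ has slacks $g_l$ and $F(x)\le F(\bar x)$, then convexity gives

$$\textstyle\sum_l\omega_l\,(g_l/\bar g_l-1)\ge0. \tag{2.2}$$

Now choose the copy at random. Let $\pi$ be uniform and, independently, let $(\log\lambda_j)_j$ be uniform on a cube of side $\Lambda$. We place the cube so far in the negative direction that every vector $x$ considered below lies in $(0,\theta]^m$.

Fix a positive vector $g$ and put $x_{\pi(l)}=\lambda_{\pi(l)}g_l$. Given $\pi$, the vector $(\log x_j)_j$ is uniform on a translate of the cube. So the laws of $(\pi,x)$ and $(\pi,\lambda)$ differ by at most $\sum_l|\log g_l|/\Lambda$ in total variation. Only finitely many vectors $g$ will be used, and we take $\Lambda$ so large that this distance is at most $\eta=10^{-3}$ for each of them. In summary:

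**Lemma 1** *For each of these vectors $g$, the probability of any event determined by $(\pi,x)$ differs by at most $\eta$ from its probability under a law in which $\pi$ is uniform and independent of $x$.*

Suppose next that all slacks except $g_1,\dots,g_n$, $n\ge1$, are positive multiples of one function $\sigma$. Let $y^0$ maximize $\sigma$ over $Y$, let $y^l$ maximize $g_l$, and put

$$\bar y=\tfrac34\,y^0+\tfrac1{4n}\textstyle\sum_{l=1}^ny^l . \tag{2.3}$$

Then $\bar\sigma\ge\frac34\max_Y\sigma$, and $g_l\le4n\bar g_l$ on $Y$ for $l\le n$.

Let $G$ be the sum of all weights at $\bar y$, and let $W=\omega_1+\dots+\omega_n$. Under independence, $W/G$ has mean $n/m$. By Markov's inequality and Lemma 1, $W\le G/(16n)$ except with probability $16n^2/m+\eta$. In that case (2.2), applied to the center, gives

$$1-\sigma/\bar\sigma\le 4nW/(G-W)\le4/15 .$$

Since $\frac{11}{15}\cdot\frac34>\frac12$, we obtain:

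**Lemma 2** *If all but $n\ge 1$ slacks are positive multiples of $\sigma$, then the center of a random copy satisfies $\sigma\ge\frac12\max_Y\sigma$, except with probability at most $16n^2/m+\eta$.*

## 3. The Hard Problem

We first need a polytope with few slacks whose projection has many vertices on a parabola. Fix $\rho>1$ and an integer $h\ge1$. The variables are $a,\tau_0,\dots,\tau_{h-1}$. Put $M_r=\rho^{2^{r+1}-1}$ and define

$$p_0=q_0=a,\qquad p_{r+1}=p_r-\tau_r/M_r,\qquad q_{r+1}=q_r+\tau_r .$$

Let $Q(\rho,h)$ be given by

$$a\ge0,\qquad 0\le\tau_r\le M_rp_r-q_r\quad(0\le r<h),\qquad q_h\le1 .$$

Ignore the last constraint for now. We claim that $(p_r,a,q_r)$ ranges over the cone generated by the vectors $(\rho^{-i},1,\rho^i)$, $0\le i<2^r$. This is clear for $r=0$.

The reflection $(p,a,q)\mapsto(q/M_r,\,a,\,M_rp)$ sends generator $i$ to generator $2^{r+1}-1-i$, and $M_rp-q$ is positive on the generators with $i<2^r$. As $\tau_r$ runs through its range, $(p_{r+1},a,q_{r+1})$ runs along the segment from $(p_r,a,q_r)$ to its reflection. The union of these segments is a convex cone, because it is a linear image of one. It is therefore generated by the old cone and its reflection, which proves the claim.

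With $q_h\le1$ restored, $(p_h,a,q_h)$ ranges over the points $\sum_i\mu_i(\rho^{-2i},\rho^{-i},1)$ with $\mu\ge0$ and $\sum_i\mu_i\le1$. The set $Q(\rho,h)$ is bounded, since $q_h=a+\sum_r\tau_r$. All its slacks are positive when $a>0$ is small and each $\tau_r$ is at the middle of its range. Hence:

**Lemma 3** *$Q(\rho,h)$ is a polytope of dimension $h+1$ with $2h+2$ slacks. The map $(a,p_h)$ sends it onto the convex hull of $(0,0)$ and the points $(\rho^{-i},\rho^{-2i})$, $0\le i<2^h$.*

Now fix an integer $R\ge1$ and set

$$h=\lceil\log_2(R+1)\rceil,\quad n=4h+4,\quad k=\lfloor m^{1/2}/1000\rfloor,\quad \nu=1/(3k),\quad t_i=64^{-i}.$$

We assume $n\le k$. Let $Q=Q(64^2,h)\times Q(64^2,h)$, which has $n$ slacks. Write $(a_0,f_0)$ for $(a,p_h)$ on the first factor, and $(a_1,f_1)$ for $(a/64,\,p_h/64^2)$ on the second. The nonzero vertices of the two projections are points $(t_i,t_i^2)$, with $i$ even in the first and odd in the second. All indices $i\le R+1$ occur.

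Put $f=f_0+f_1$. On $Q$ we have $f\ge a_0^2+a_1^2$, $\min f=0$ and $\max f\le2$. For $|j|\le2k$ define

$$\ell_j=\exp(j\nu)a_0+\exp(-j\nu)a_1,\qquad \xi_j=\frac{\exp(j\nu)a_0-\exp(-j\nu)a_1}{\ell_j},$$

so that

$$\ell_{j+d}=\ell_j\,[\cosh(d\nu)+\xi_j\sinh(d\nu)]. \tag{3.1}$$

The hard problem has variables $(y,\sigma)$ and dimension $2h+3$:

$$\begin{array}{ll}\text{Minimize}& f(y)\\ \text{subject to}& y\in Q,\\ &\ell_j(y)-\sigma\ge0\quad(|j|\le2k),\\ &\sigma\ge0\quad(\text{repeated } m-n-4k-1\text{ times}).\end{array} \tag{H}$$

We call the slack $\ell_j-\sigma$ *wall $j$*. The repeated constraint presses the path against the walls. As $f$ decreases, the polytope $Q$ makes the ratio $a_0/a_1$ oscillate, which sweeps the path back and forth along the walls.

To make the oscillation precise, let $1\le i\le R+1$ and $|j|\le k$, and let $s\in\{0,1\}$ be the parity of $i$. The slice $Q\cap\{f=t_i^2\}$ contains a point with $a_s=t_i$, so the maximum of $\ell_j$ on it is at least $t_i/2$.

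The inequality $a_{1-s}\le t_{i+1}+f_{1-s}/t_{i-1}$ holds at every vertex of the other projection. Hence $a_{1-s}\le t_i/32$ on the slice, and the corresponding term of $\ell_j$ is at most $t_i/16$. Wherever $\ell_j\ge t_i/4$, the term with $a_s$ is therefore the larger one. This gives:

**Lemma 4** *Let $1\le i\le R+1$ and $|j|\le k$. At each point of $Q\cap\{f=t_i^2\}$ where $\ell_j$ is at least half its maximum over that slice, $\xi_j$ has sign $(-1)^i$.*

## 4. Path Analysis

Take a random copy of (H), and fix $1\le i\le R$ and $|j|\le k$. We show that, with high probability, the center of some slice between $t_{i+1}^2$ and $t_i^2$ is very close to wall $j$. To find that slice without using the labels of the walls, we pass to an auxiliary problem in which the walls look like the repeated constraint.

The auxiliary problem has the variable $y\in Q$ and uses the same $\pi$ and $\lambda$. It keeps the slacks of $Q$, replaces each slack $\sigma$ by $(1-\nu^2)\ell_j(y)$, and replaces wall $j+d$ by $E_d\,\ell_j(y)$, where

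$$E_d=\cosh(d\nu)-1+\nu^2 .$$

Since $|d\nu|\le1$, we have $\nu^2(1+d^2/2)\le E_d\le1$. By (3.1), at any $y$ with $\xi_j(y)=0$ the auxiliary slacks equal the slacks of (H) at $(y,(1-\nu^2)\ell_j(y))$.

Let $y(z)$ be the auxiliary center of the slice $f=z$. By Lemmas 2 and 4, except with probability $32n^2/m+2\eta$, the continuous function $\xi_j(y(z))$ has opposite signs at $t_{i+1}^2$ and $t_i^2$. When it does, let $\bar z$ be its largest zero between them, and put $\bar y=y(\bar z)$. Let $\bar x$ be the corresponding point, which belongs to both problems.

Normalize the weights at $\bar x$ so that those of the $m-n$ slacks outside $Q$ sum to 1. Write $w_d$ for the weight of wall $j+d$, and define

$$T=\sum_d\frac{w_d}{E_d},\qquad S=\sum_d s_dw_d,\qquad s_d=\frac{\sinh(d\nu)}{\nu E_d}.$$

Here $s_{-d}=-s_d$ and, for $d\neq0$, $|s_d|\le\coth(|d|\nu/2)/\nu\le3/(|d|\nu^2)$.

*The sums $T$ and $S$ are usually small.* Let $g$ have entries $1$ on the slacks of $Q$, $E_d$ on the walls, and $1-\nu^2$ elsewhere. Put $\lambda'_{\pi(l)}=\lambda_{\pi(l)}g_l$. In the auxiliary problem, every coordinate $x_r$ not assigned to $Q$ equals $\lambda'_r\ell_j(y)$. So the sign change and the point $\bar x$ are determined by $\lambda'$ and by the values of $\pi$ on the slacks of $Q$.

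By Lemma 1 we may, at a cost $\eta$, treat $\pi$ as independent of $\lambda'$. Condition on $\lambda'$ and on those $n$ values of $\pi$. The other $m-n$ weights are then a uniformly random arrangement of fixed positive numbers. Each has the law of a variable $w$ with $\mathbb Ew\le2/m$.

Put $\beta=1/(m\nu^2)$. Since $\sum_{d\in\mathbb Z}(1+d^2/2)^{-1}\le5$, we have $\mathbb ET\le10\beta$. So $T>1/4$ has probability at most $40\beta$.

The sum $S$ contains all indices $|d|\le k$ and $2k$ further ones. The absolute values of the further terms have total mean at most $12\beta$, so their total exceeds $1/8$ with probability at most $96\beta$.

For $1\le|d|\le k$, let $\hat w_d=w_d$ if $w_d\le|d|\nu^2$, and $\hat w_d=0$ otherwise. The probability that some $\hat w_d$ differs from $w_d$ is at most

$$2\textstyle\sum_{d\ge1}\Pr(w>d\nu^2)\le2\,\mathbb Ew/\nu^2\le4\beta .$$

Interchanging $w_d$ and $w_{-d}$ preserves the law, so the differences $\hat w_d-\hat w_{-d}$, $1\le d\le k$, are orthogonal. Using $\sum_{d\ge v}d^{-2}\le2/v$ for $v>0$, we get

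$$\mathbb E\Big[\sum_{d=1}^ks_d(\hat w_d-\hat w_{-d})\Big]^2\le\frac{18}{\nu^4}\,\mathbb E\Big[w^2\sum_{d\ge w/\nu^2}d^{-2}\Big]\le\frac{36\,\mathbb Ew}{\nu^2}\le72\beta .$$

By Chebyshev's inequality, this sum exceeds $1/8$ in absolute value with probability at most $4608\beta$. Altogether,

$$T\le1/4,\qquad|S|\le1/4, \tag{4.1}$$

except with probability $5000\beta+\eta$.

*Small sums force the center to wall $j$.* Assume (4.1), and let $(y,\sigma)$ be the center of the slice $f=\bar z$ of (H). Since $\bar x$ lies in this slice, (2.2) holds. Since $\bar y$ is an auxiliary center, the auxiliary derivative of $F$ in the direction $y-\bar y$ vanishes:

$$\textstyle\sum_{l\text{ in }Q}\omega_l\,(g_l/\bar g_l-1)+\big(\ell_j(y)/\ell_j(\bar y)-1\big)=0 .$$

Subtracting this from (2.2) eliminates the slacks of $Q$:

$$\textstyle\sum_{l\text{ not in }Q}\omega_l\,\big(g_l/\bar g_l-\ell_j(y)/\ell_j(\bar y)\big)\ge0 .$$

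Put $v=1-\sigma/\ell_j(y)$ and $\xi=\xi_j(y)$, and let $B$ be the total weight of the repeated constraint. Dividing by $\ell_j(y)/\ell_j(\bar y)$ and using (3.1), we find

$$B\,(v-\nu^2)/(1-\nu^2)\le T\,(v-\nu^2)+\nu\xi S. \tag{4.2}$$

Since $E_d\le1$, we have $B\ge1-T\ge3/4$. The walls $j\pm1$ are nonnegative, so (3.1) gives

$$\nu|\xi|\le|\xi|\sinh\nu\le\cosh\nu-1+v\le\nu^2+v .$$

If $v>\nu^2$, then (4.2) yields $(v-\nu^2)/2\le(v+\nu^2)/4$. Thus $v\le3\nu^2$ in every case, and so $\ell_j-\sigma\le5\nu^2\sigma$.

The total failure probability is at most $32n^2/m+5000\beta+3\eta$. This is below $0.05$, because $n\le k$ and $\beta\le9\cdot10^{-6}$. We have reached the key lemma.

**Lemma 5** *For each $1\le i\le R$ and $|j|\le k$, with probability at least $0.95$ there is a $z\in(t_{i+1}^2,t_i^2)$ such that the center of the slice $f=z$ of (H) satisfies $\ell_j-\sigma\le5\nu^2\sigma$.*

Call $(i,j)$ *good* if such a $z$ exists. By Markov's inequality, with probability at least $0.9$ at least half of the pairs are good, hence at least $Rk$ of them.

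The maximum of $\sigma$ in (H) is at least $\exp(-2/3)>1/2$. Apply Lemma 2 with $n+4k+1$ exceptional slacks. With probability at least $0.99$, the center of (H) has $a_0+a_1\ge\sigma\ge1/4$, and hence $f\ge1/32>t_1^2$.

Fix a copy for which both events occur. All the slice centers of Lemma 5 then lie on its path.

Say that a point of $X$ *touches* wall $j$ if $\ell_j-\sigma\le5K^2\nu^2\sigma$ there. A point within a factor $K$ of the center in Lemma 5 touches wall $j$. If one point touches walls $j$ and $j+2d$, then

$$2(1+5K^2\nu^2)\sigma\ge\ell_j+\ell_{j+2d}=2\cosh(d\nu)\,\ell_{j+d}\ge(2+d^2\nu^2)\sigma ,$$

so $d^2\le10K^2$. Counting each parity separately, a point touches at most $2(\sqrt{10}K+1)\le9K$ walls.

Touching is an affine inequality. So among finitely many collinear points, a wall touched by any of them is touched by one of the two outermost. Consequently a line touches at most $18K$ walls.

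Suppose $\delta\le t_{R+1}^2/2$. The sets $J_i=\{\varepsilon\mid t_{i+1}^2<f(x(\varepsilon))<t_i^2\}$, $1\le i\le R$, are disjoint intervals in $I_\delta$. A partition of $I_\delta$ into $N=N(\delta,K)$ intervals cuts them into at most $N+R$ pieces, and each piece accounts for at most $18K$ good pairs. Hence $18K(N+R)\ge Rk$. For $K\le k/36$ this gives

$$N\ge Rk/(36K).$$

Take $R$ as large as $\delta$ permits, so that $R$ is of order $\log(1/\delta)$. The requirement $n\le k$ then becomes an upper bound on $\log(1/\delta)$, and we arrive at the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let*

$$m\ge C,\qquad 1\le K\le m^{1/2}/C,\qquad C\le\log(1/\delta)\le2^{\sqrt m/C}.$$

*Then there is a problem with $m$ slacks and dimension at most $C\log\log(1/\delta)$ such that, for every $F$ satisfying Assumption B, some copy of it has*

$$N(\delta,K)\ge\frac{m^{1/2}\log(1/\delta)}{CK}.$$

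For comparison we derive the familiar upper bound for $F(x)=-\sum_j\log x_j$ in the same measure. Let $\Delta$ be the range of the cost. With $r_j=x_j(\varepsilon)/x_j^\infty$, the optimality conditions give $\sum_j(r_j+1/r_j-2)\le\Delta/\varepsilon$. So $x^\infty$ satisfies (1.1) with $K=2$ for all $\varepsilon\ge2\Delta$.

With $r_j=x_j(\alpha\varepsilon)/(\alpha^{1/2}x_j(\varepsilon))$, they give

$$\textstyle\sum_j(r_j+1/r_j-2)=m\,(1-\alpha^{1/2})^2/\alpha^{1/2}.$$

If $1-1/(4m^{1/2})\le\alpha^{1/2}\le1$, the right side is at most $1/12$. Then $r_j\in[3/4,4/3]$, and $x(\alpha\varepsilon)$ is within a factor 2 of $x(\varepsilon)$. The excess cost at $x(\varepsilon)$ is at most $m\varepsilon$, so every instance satisfies

$$N(\delta,2)\le2+2m^{1/2}\log(2m/\delta).$$

For fixed $K\ge2$ and $\delta\le1/m$ in the range of Theorem 1, the logarithm is therefore optimal up to a constant factor.

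## 5. General Homotopies

We now let the shape of the penalty vary. For $0<\varepsilon\le1$, let $x(\varepsilon)$ minimize $\langle c,x\rangle+F_\varepsilon(x)$ over $X$, and define $N(\delta,K)$ as before.

**Assumption C:** Each $F_\varepsilon$ satisfies Assumption B, with a common $\theta$. For each $x$, $\nabla F_\varepsilon(x)$ is continuous in $\varepsilon$ and tends to $0$ as $\varepsilon\downarrow0$.

Let $\delta\le1/4$ and $K\ge1$, and reset the parameters to

$$h=\lceil\log_2(m^{1/2}\log(1/\delta))\rceil,\quad n=2h+2,\quad\zeta=256n^2/m,\quad\nu=4(K\zeta)^{1/2}.$$

Assume $\nu\le1$. Take the polytope $Q(\exp\nu,h)$ with $f=p_h$, and add $m-n$ repetitions of the slack $a$. The objective is $\kappa f$, with $\kappa>0$ chosen below.

Let $t=\exp(-i\nu)$, where $i$ is an integer with $0\le i<\log(1/(2\delta))/(2\nu)$. These indices are less than $2^h$. By Lemma 3, the affine function

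$$\phi_i=f-2ta+t^2\ \ge\ (a-t)^2$$

vanishes at some feasible point $y^0$. Let $Y_i$ be the part of the polytope where $\phi_i\le\zeta t^2$. Define $\bar y$ by (2.3), with $y^l$ now maximizing $g_l$ over $Y_i$. Then $\phi_i(\bar y)\le\zeta t^2/4$ and $0<\bar a\le2t$. Also $g_l\le4n\bar g_l$ on $Y_i$ for $l\le n$.

In a random copy, let $\bar x$ correspond to $\bar y$, and put $G_\varepsilon(x)=-\langle\nabla F_\varepsilon(x),x\rangle$. For all $i$, and under both laws of Lemma 1, $\bar x$ lies in one compact subset of $(0,\theta]^m$. Choose $\kappa$ so that $G_1\ge4\kappa$ on this set. By Assumption C there is a largest $\varepsilon_i\in(0,1]$ with

$$G_{\varepsilon_i}(\bar x)=2\kappa t\bar a .$$

This value depends on the copy only through $\bar x$. Lemma 1 and Markov's inequality therefore apply to the weights of $F_{\varepsilon_i}$ at $\bar x$. With probability at least $0.89$, the total weight $W$ of the first $n$ slacks satisfies

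$$W\le10(n/m)\,G_{\varepsilon_i}(\bar x)\le40\kappa t^2n/m .$$

Suppose this holds. By convexity, every point of the segment from $\bar x$ to $x(\varepsilon_i)$ satisfies

$$\kappa(f-\bar f)\le\textstyle\sum_l\omega_l(g_l/\bar g_l-1)=2\kappa t(a-\bar a)+\sum_{l\le n}\omega_l(g_l/\bar g_l-a/\bar a).$$

At points of the segment that lie in $Y_i$, the last sum is at most $4nW$. At such points

$$\phi_i\le\zeta t^2/4+160n^2t^2/m<\zeta t^2 .$$

So the segment cannot leave $Y_i$, and $x(\varepsilon_i)\in Y_i$. On $Y_i$ we have $f\ge a^2\ge t^2/2>\delta$, while $f$ ranges over $[0,1]$. Hence $\varepsilon_i\in I_\delta$. For some copy, all this holds for at least 89% of the indices $i$.

By linear programming duality, $\phi_i$ is a nonnegative combination of the slacks. A point $\hat x$ satisfying (1.1) at $\varepsilon_i$ thus has $\phi_i\le K\zeta t^2$, and hence $|a-t|\le\nu t/4$. These ranges of $a$ are disjoint for different $i$. By the argument with the two outermost points in §4, one line serves at most two indices. So $N(\delta,K)\ge\log(1/(2\delta))/(6\nu)$, which gives:

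**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\delta\le1/4$, $K\ge1$ and $C\log(m\log(1/\delta))\le(m/K)^{1/2}$. For every family satisfying Assumption C, some instance of (P) has*

$$N(\delta,K)\ge\frac{(m/K)^{1/2}\,\log(1/\delta)}{C\log(m\log(1/\delta))}.$$

## 6. The Best Reduction Ratio

For the step used in [1], the comparison between penalties can be made exact. In this section $F$ is twice continuously differentiable, with $\nabla^2F$ positive definite and $\nabla F<0$ on the whole open orthant. We also assume that $G(x)=-\langle\nabla F(x),x\rangle$ is bounded. [These conditions retain two features of [1]: the multiplier of (P$_\varepsilon$) is dual feasible, and the duality gap $\varepsilon G(x(\varepsilon))$ is $O(\varepsilon)$.]

As in [1], we allow all instances that are strictly primal and dual feasible. Call $\alpha\in(0,1)$ *safe* if, whenever $x(\varepsilon)$ exists, the quadratic approximation of (P$_{\alpha\varepsilon}$) around $x(\varepsilon)$ has a nonnegative solution.

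Suppose $\alpha$ is safe. Put $\tau=1/\alpha-1$ and $t=m^{1/2}$. Fix $x>0$ and an index $i$, and let $p=e+te_i$, where $e_i$ is the $i$th unit vector. Put $\omega=-D_x\nabla F(x)$ and $H=D_x\nabla^2F(x)D_x$.

Consider the instance in which $Ax=b$ describes the line through $x$ with direction $D_xp$, and $c=-\nabla F(x)>0$. Then $x=x(1)$, and the step is

$$-\tau\,\frac{\langle\omega,p\rangle}{\langle p,Hp\rangle}\,D_xp .$$

Nonnegativity of the $i$th coordinate after this step means $\tau(1+t)\langle\omega,p\rangle\le\langle p,Hp\rangle$.

Pass to the coordinates $v_j=\log x_j$, and let $\partial_p$ denote the derivative in the direction $p$. Then $\partial_p\langle\omega,p\rangle=\sum_jp_j^2\omega_j-\langle p,Hp\rangle$. So at every $v\in\Re^m$,

$$\tau(1+t)(G+t\omega_i)-G-(2t+t^2)\,\omega_i\le-\partial_p\langle\omega,p\rangle. \tag{6.1}$$

Multiply (6.1) by $\psi(v)=\exp(-\kappa(1+\|v\|_2^2)^{1/2})$, with $\kappa>0$, and integrate by parts along the lines parallel to $p$. The boundary terms vanish because $\omega$ is bounded. Since $|\partial_p\psi|\le\kappa\|p\|_2\psi$, the right side contributes at most $\kappa\|p\|_2(1+t)\int\psi G$.

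Now average over $i$, which replaces $\omega_i$ by $G/m$. Divide by $\int\psi G$ and let $\kappa\downarrow0$. This leaves

$$\tau(1+t)(1+t/m)\le1+(2t+t^2)/m,$$

that is, $\tau\le2/(1+m^{1/2})$.

Conversely, for the logarithm the step from $x=x(\varepsilon)$ is $-\tau D_xPe$, where $P$ is the orthogonal projection onto the null space of $AD_x$. Since $2P-I$ is an isometry,

$$2(Pe)_i=1+\langle e_i,(2P-I)e\rangle\le1+m^{1/2}.$$

So every $\tau\le2/(1+m^{1/2})$ keeps the new point nonnegative. This establishes:

**Theorem 3** *For every $F$ satisfying the assumptions of this section, a safe ratio satisfies*

$$\alpha\ge(1+m^{1/2})/(3+m^{1/2}).$$

*For $F(x)=-\sum_j\log x_j$, every such $\alpha<1$ is safe.*

In particular, no penalty of this class allows $1-\alpha$ to be even eight times the value used in [1].

## 7. Conclusion and Extensions

Among the penalties considered here, the factor $m^{1/2}$ in the homotopy algorithm is the price of choosing the penalty before seeing the constraints. Giving up separability or self-concordance does not remove it. Dependence on the data does help. When $\log(1/\delta)$ is polynomial in $m$, problem (H) has dimension $O(\log m)$, so the data-dependent barrier of Lee and Sidford [12] has polylogarithmic parameter on it.

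The lower bounds have three limitations. They are stated in terms of $\delta$ and not of the encoding length, which the scale factors may increase. They concern the two-sided neighborhood (1.1) and do not cover one-sided wide neighborhoods. They also do not cover penalties that are rescaled by a known feasible point, since those depend on the data.

Two questions are left open. Can the logarithmic loss in Theorem 2 be removed? Does Theorem 1 remain true without Assumption B (b)?
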